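**SQUARE-ROOT STABILITY AND GENERIC HÖLDER EXPONENTS FOR KARUSH–KUHN–TUCKER SYSTEMS WITH CRITICAL LAGRANGE MULTIPLIERS**

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how far solutions of a smooth Karush–Kuhn–Tucker system can move under perturbations when the Lagrange multiplier is not unique. We obtain a necessary and sufficient condition for the square-root upper estimate. It applies to all strictly complementary multipliers outside an exceptional set of codimension at least two, which is empty if the active constraints have corank one. For optimization problems with a noncritical strictly complementary multiplier, each critical multiplier covered by this result has an index $k\ge1$, determined by first and second derivatives. If $k\ge2$, the square-root estimate fails for all higher-order terms. For almost all third derivatives of the objective, the best Hölder exponent is exactly $k/(3k-1)$. For arbitrary smooth optimization problems, almost all third derivatives of the objective give a cube-root estimate on bounded sets of multipliers, without constraint qualifications or strict complementarity, and $1/3$ is optimal. Finally, at exceptional multipliers, the square-root estimate can encode local minimality for an arbitrary polynomial.

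**Key words:** Karush–Kuhn–Tucker system, critical multiplier, sensitivity, Hölder error bound, Jordan chain, topological degree.

**AMS subject classifications.** 90C31, 49K40

## 1 Introduction

Our subject is the Karush–Kuhn–Tucker (KKT) system

$$\begin{array}{l}\Phi(\sigma,x)+F_x(\sigma,x)^{\rm T}\lambda+G_x(\sigma,x)^{\rm T}\mu=0,\quad F(\sigma,x)=0,\\ \mu\ge0,\quad G(\sigma,x)\le0,\quad\langle\mu,G(\sigma,x)\rangle=0\end{array}\tag{1.1}$$

in the unknowns $(x,\lambda,\mu)\in\mathbf R^n\times\mathbf R^l\times\mathbf R^m$. Here $\sigma$ is a finite-dimensional parameter, and $\Phi,F,G$ are of class $C^\infty$. In the case

$$\Phi=\nabla_xf,\tag{1.2}$$

this is the optimality system for minimizing a smooth function $f(\sigma,\cdot)$ subject to $F(\sigma,x)=0$, $G(\sigma,x)\le0$.

Fix a solution $(\bar x,\bar\lambda,\bar\mu)$ for $\sigma=\bar\sigma$. Let $\mathcal M$ be the set of multipliers associated with $\bar x$, and let $A=\{i\mid G_i(\bar\sigma,\bar x)=0\}$. A multiplier is *strictly complementary* if $\mu_A>0$. Put

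$$g=(F,G_A)(\bar\sigma,\cdot),\qquad J=g'(\bar x),\qquad Y=\ker J^{\rm T}.$$

We call $r=\dim Y$ the *corank*. The question is for which $\gamma$ all solutions of (1.1) with $(\sigma,x,\lambda,\mu)$ near $(\bar\sigma,\bar x,\bar\lambda,\bar\mu)$ satisfy

$$\|x-\bar x\|+\operatorname{dist}((\lambda,\mu),\mathcal M)=O(\|\sigma-\bar\sigma\|^\gamma).\tag{1.3}$$

All statements about necessity or sharpness refer to parameterizations containing the *canonical perturbations*, that is, arbitrary constants added to $\Phi$, $F$ and $G$.

The exponent $\gamma=1$ characterizes noncritical multipliers. At critical multipliers, introduced in [5], one cannot do better than $\gamma=1/2$. Izmailov [6, Theorem 3.3] proved the square-root estimate under two conditions, labeled (i) and (ii). He observed that (i) is necessary and suggested that (ii) probably is not [6, Remark 3.3]. Other sufficient conditions for square-root stability appear in [2]. Existence of perturbed solutions at the square-root rate is established under 2-regularity assumptions in [6, 7, 1]. For general polynomial systems, explicit exponents are available [10], but they deteriorate rapidly with the dimension.

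These results leave two questions: when exactly does the square-root estimate hold, and what replaces it when it fails? We prove the following.

1. A criterion involving Jordan chains characterizes $\gamma=1/2$ at every strictly complementary multiplier outside a set of dimension at most $r-2$ (Theorem 2.1). For $r=1$ there are no exceptions.

2. Suppose that (1.2) holds and some strictly complementary multiplier is noncritical. Each critical multiplier covered by item 1 then has an index $k$. The square-root estimate holds if and only if $k=1$ and (i) is satisfied. In corank one this shows that (ii) *is* necessary (Theorem 2.2).

3. In the same setting, for almost all third derivatives of $f$, the best exponent is
$$\frac{k}{3k-1}=\frac12,\ \frac25,\ \frac38,\ \frac4{11},\ \dots$$
(Theorem 3.1). For $r=1$ and $k\ge2$, solutions moving at exactly this rate exist for an open half-space of directions of canonical perturbations (Theorem 3.2).

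4. The exceptional set in item 1 cannot be discarded. At its points, the square-root estimate can be equivalent to local minimality for any prescribed polynomial (Theorem 4.1).

5. Under (1.2) alone, almost all third derivatives of $f$ give $\gamma=1/3$ at all multipliers simultaneously (Theorem 4.2).

We do not obtain an exact criterion at multipliers violating strict complementarity. Only item 5 covers them.

The analysis combines a normal form for the linearized system along $\mathcal M$ with a parity argument for the Brouwer degree. Below, $a\asymp b$ means that $a=O(b)$ and $b=O(a)$, and "almost all" refers to Lebesgue measure.

## 2 Square-Root Stability

Until Theorem 4.2, we assume that $r\ge1$ and that the base multiplier is strictly complementary. Near the base solution, the inactive constraints can then be removed and the active ones treated as equalities. Write $y=(\lambda,\mu_A)$ and

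$$\Psi(x,y)=\Phi(\bar\sigma,x)+g'(x)^{\rm T}y,\qquad R(x,y)=(\Psi(x,y),g(x)).$$

Introduce coordinates by

$$x=\bar x+\xi,\quad y=\bar y+u+\eta,\qquad u\in Y,\quad w=(\xi,\eta)\in W:=\mathbf R^n\times\operatorname{im}J.$$

Locally $\mathcal M$ coincides with $\bar y+Y$, so the left-hand side of (1.3) is comparable to $\|w\|$. We say that $\bar y$ *admits the exponent* $\gamma$ if

$$\|w\|=O(\|R(x,y)\|^\gamma)\quad\text{near }(\bar x,\bar y).\tag{2.1}$$

Nearby solutions of (1.1) satisfy $R=O(\|\sigma-\bar\sigma\|)$. Conversely, every nearby $(x,y)$ solves a canonically perturbed system, with a perturbation of norm $\|R(x,y)\|$. Thus (2.1) implies (1.3) for every parameterization, and is equivalent to it for canonical perturbations.

Define linear operators on $W$ by

$$D(u)w=\bigl(\Psi_x(\bar x,\bar y+u)\xi+J^{\rm T}\eta,\ J\xi\bigr).$$

Then $D(u)=D_0+D_1(u)$, with $D_1$ linear in $u$. The projection $w\mapsto\xi$ is injective on $\ker D(u)$, and a strictly complementary multiplier $\bar y+u$ is *critical* exactly when $D(u)$ is singular. Hence $\det D\not\equiv0$ means that some strictly complementary multiplier is noncritical.

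Let $\Pi$ be the orthogonal projector onto $\operatorname{im}J$, write $g''=g''(\bar x)$, and set

$$\Omega(w)=\Bigl(\tfrac12\Psi_{xx}(\bar x,\bar y)[\xi,\xi]+(g''[\xi])^{\rm T}\eta,\ \ \tfrac12\Pi g''[\xi,\xi]\Bigr).$$

By Taylor's formula, the components of $R$ in $W$ and $Y$ are

$$\begin{aligned}R_W&=D(u)w+\Omega(w)+O\bigl((\|u\|+\|w\|)\|w\|^2\bigr),\\ R_Y&=\tfrac12(I-\Pi)g''[\xi,\xi]+O(\|w\|^3).\end{aligned}\tag{2.2}$$

Identify $W$ with $\mathbf R^N$ by an orthonormal basis. We call $\bar y$ *tame* if, near $u=0$,

$$U(u)^{\rm T}D(u)V(u)=\operatorname{diag}\bigl(\varepsilon_1s(u)^{k_1},\dots,\varepsilon_Ns(u)^{k_N}\bigr).\tag{2.3}$$

Here $U,V$ are analytic invertible matrices, with $U=V$ in the case (1.2), and $s$ is an analytic scalar function with $s(0)=0$, $s'(0)\ne0$. Moreover, $\varepsilon_i=\pm1$ and $k_i\in\{0,1,\dots,\infty\}$, with the conventions $s^0=1$, $s^\infty=0$.

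**Lemma 2.1** *The strictly complementary multipliers that are not tame lie in an algebraic set of dimension at most $r-2$. If $r=1$, all of them are tame, and $s$ can be taken to be any linear coordinate on $Y$.*

**Proof.** Changing the base multiplier only translates $u$, so we examine the polynomial matrix $D$ near each point of $Y$. Choose a minor $\delta\not\equiv0$ of the largest possible order, or $\delta=1$ if $D\equiv0$. Where $\delta\ne0$ the rank is locally constant, and Gaussian elimination, performed symmetrically under (1.2), gives (2.3) with $k_i\in\{0,\infty\}$.

Let $p$ be an irreducible factor of $\delta$. Work with rational functions whose denominators are not divisible by $p$. Choose an entry divisible by the least power of $p$, move it to the diagonal, clear its row and column, and repeat. In the symmetric case this can be done by congruences. Indeed, if the least power occurs at $(i,j)$ but not on the diagonal, adding row and column $j$ to row and column $i$ makes it occur at $(i,i)$. We obtain

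$$U^{\rm T}DV=\operatorname{diag}(a_ip^{k_i}),$$

where $p$ divides none of the numerators of $a_i$, $\det U$, $\det V$.

Let $q_p$ be the product of these numerators, of all denominators involved, and of a nonzero partial derivative of $p$. Then $p$ and $q_p$ are coprime. Their common zeros therefore form a set of dimension at most $r-2$, empty if $r=1$. At any other zero of $p$, take $s=p$ and divide the $i$th columns of $U$ and $V$ by $|a_i|^{1/2}$. For $r=1$, an irreducible polynomial with a real zero is affine, and it may be rescaled freely. ■

We next use some classical objects from the theory of matrix functions and bifurcation [3, 12]. For $e\in Y\setminus\{0\}$ and $j\ge1$, let $K_j(e)$ be the space of vectors $w=w^0$ that start a *Jordan chain* of length $j$:

$$D_0w^0=0,\qquad D_0w^i+D_1(e)w^{i-1}=0,\quad i=1,\dots,j-1.$$

Define $K_j^*(e)$ in the same way for the transposed matrices, and put

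$$b_j[w,v]=\langle D_1(e)w^{j-1},v\rangle,\qquad w\in K_j(e),\ v\in K_j^*(e).$$

Equivalently, $w\in K_j(e)$ if $w=w(0)$ for an analytic curve with $D(te)w(t)=O(t^j)$. If $v(t)$ is such a curve for $D^{\rm T}$, then

$$b_j[w,v]=\lim_{t\to0}t^{-j}\langle D(te)w(t),v(t)\rangle.\tag{2.4}$$

This limit depends on $v(\cdot)$ only through $v(0)$. Transposing $D$ shows that it depends on $w(\cdot)$ only through $w(0)$. Thus $b_j$ is well defined.

Our criterion concerns the following system for $w=(\xi,\eta)$ and $\theta\in\mathbf R$:

$$w\in K_j(e),\qquad\langle\Omega(w),v\rangle+\theta b_j[w,v]=0\quad\forall\,v\in K_j^*(e),\tag{2.5}$$

$$g''[\xi,\xi]\in\operatorname{im}J.\tag{2.6}$$

**Theorem 2.1** *Let $\bar y$ be strictly complementary. If $\bar y$ admits the exponent $1/2$, then for all $e\in Y\setminus\{0\}$ and $j\ge1$, every solution of* (2.5), (2.6) *has $w=0$. If $\bar y$ is tame, the converse is also true.*

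**Proof.** We first express (2.5) in coordinates. Suppose that (2.3) holds and $s'(0)e=1$. The description by curves shows that $K_j(e)$ and $K_j^*(e)$ are the images under $V(0)$ and $U(0)$ of the subspace $\{\zeta\mid\zeta_i=0\text{ for }k_i<j\}$. By (2.4),

$$b_j[V(0)\zeta,U(0)\tilde\zeta]=\sum_{k_i=j}\varepsilon_i\zeta_i\tilde\zeta_i.$$

Set $\omega(z)=U(0)^{\rm T}\Omega(V(0)z)$. For $w=V(0)\zeta$, system (2.5) becomes

$$\zeta_i=0\ \ (k_i<j),\qquad\theta\varepsilon_i\zeta_i+\omega_i(\zeta)=0\ \ (k_i=j),\qquad\omega_i(\zeta)=0\ \ (k_i>j).\tag{2.7}$$

Furthermore, at the point $(V(u)z,u)$, expansion (2.2) gives

$$(U(u)^{\rm T}R_W)_i=\varepsilon_is^{k_i}z_i+\omega_i(z)+o(\|z\|^2)\quad\text{as }(z,u)\to0.\tag{2.8}$$

*Necessity.* Suppose that (2.5), (2.6) has a solution with $w\ne0$. Restrict $D$ to the line $u=se$. The proof of Lemma 2.1 provides a form (2.3) on this line, whether or not $\bar y$ is tame. Hence (2.7) has a solution with $\zeta\ne0$.

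For $s>0$, put $t=s^j/\theta$ if $\theta\ne0$, and $t=s^{j-1/2}$ if $\theta=0$. In both cases, $s^j/t\to\theta$ and $t/s^{j-1}\to0$ as $s\to0$. Define

$$z_i=t\zeta_i\quad(k_i\ge j),\qquad z_i=-\varepsilon_it^2s^{-k_i}\omega_i(\zeta)\quad(k_i<j).$$

Then $z=t\zeta+o(t)$. By (2.7) and (2.8), $R_W=o(t^2)$. By (2.2) and (2.6), $R_Y=o(t^2)$. Thus (2.1) with $\gamma=1/2$ fails, even for $u$ restricted to this line.

*Sufficiency.* Let $\bar y$ be tame, and suppose that the estimate fails. There is a sequence $(z,u)\to0$, whose index we suppress, such that $t=\|z\|>0$, $R=o(t^2)$ and $z/t\to\zeta$. By (2.8),

$$\varepsilon_i\,\frac{s^{k_i}}{t}\,\frac{z_i}{t}\to-\omega_i(\zeta),\qquad i=1,\dots,N.\tag{2.9}$$

Let $j=\min\{k_i\mid\zeta_i\ne0\}$. If $j$ is finite, (2.9) shows that $s^j/t$ has a finite limit $\theta$. In particular $j\ge1$, and $s^{k_i}/t\to0$ for $k_i>j$. This proves (2.7). If $j=\infty$, then (2.7) holds with $\theta=0$ after replacing $j$ by a positive integer larger than all finite $k_i$.

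Finally, $R_Y=o(t^2)$ gives (2.6) for $w=V(0)\zeta\ne0$. ■

At a tame multiplier the test is finite. The proof uses only one direction $e$ with $s'(0)e=1$. Also, the sum of the finite $k_i$ is at most the degree of a nonzero minor of $D(te)$ of maximal order, and this degree is at most $n$. Hence $j\le n+1$ suffices.

For a strictly complementary multiplier, the two conditions of [6, Theorem 3.3] read as follows in our notation:

(i) For $j=1$ and every $e\ne0$, each solution of (2.5), (2.6) has $w=0$.

(ii) For every $e\ne0$, no nonzero $w\in K_2(e)$ satisfies (2.6).

Thus (ii) disposes of all $j\ge2$ without using the equation in (2.5). One might expect suitable higher-order terms to make that equation unsolvable even when (ii) fails. In an important case a parity obstruction prevents this. It is the fact behind the Kaplan–Yorke theorem on idempotents in real algebras [8].

**Lemma 2.2** *Let $q$ be a homogeneous quadratic mapping of a nonzero Euclidean space into itself, with $q^{-1}(0)=\{0\}$. Then the nonzero zeros of $\zeta\mapsto\zeta+q(\zeta)$ form a compact set of odd total Brouwer degree. In particular, this set is nonempty.*

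**Proof.** On a large ball, the mapping has the same degree as $q$. This degree is even, because the preimages under $q$ of a nonzero regular value come in pairs $\pm\zeta$. The origin is an isolated zero of index $1$. ■

If $\bar y$ is tame and critical and $\det D\not\equiv0$, all $k_i$ are finite. We define the *index* of $\bar y$ by

$$k=\max_ik_i\ge1.$$

It is the order of the pole of $D(te)^{-1}$ at $t=0$ for almost every $e$.

**Theorem 2.2** *Assume* (1.2) *and $\det D\not\equiv0$. A tame, strictly complementary, critical multiplier admits the exponent $1/2$ if and only if its index is $1$ and* (i) *holds. In particular, if $r=1$, conditions* (i) *and* (ii) *together are necessary and sufficient at every strictly complementary multiplier.*

**Proof.** Condition (i) is necessary by Theorem 2.1. If $k=1$ it is also sufficient, since the proof of that theorem then produces $j=1$.

Fix $e$ with $s'(0)e=1$. We claim that every $w=V(0)\zeta\in K_2(e)$ satisfies (2.6). Indeed,

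$$\langle D(u)V(u)\zeta,V(u)\zeta\rangle=\sum_{k_i\ge2}\varepsilon_is(u)^{k_i}\zeta_i^2=O(\|u\|^2).$$

Since $D_0$ is symmetric and $D_0w=0$, the linear part of the left-hand side is $\langle u,g''[\xi,\xi]\rangle$. It vanishes for all $u\in Y$, which proves the claim.

Now let $k\ge2$. On the coordinate subspace corresponding to $k_i=k$, consider

$$q(\zeta)=(\varepsilon_i\omega_i(\zeta))_{k_i=k}.\tag{2.10}$$

A nonzero zero of $q$ solves (2.7) with $j=k$, $\theta=0$. If there is none, Lemma 2.2 gives a nonzero solution with $j=k$, $\theta=1$. In either case (2.6) holds by the claim, so Theorem 2.1 excludes the exponent $1/2$.

For $r=1$, the claim also shows that (ii) is equivalent to $K_2(e)=\{0\}$. At a critical multiplier this means $k=1$. At a noncritical one, (i), (ii) and the estimate all hold. ■

**Example 2.1** Neither $r=1$ nor $\det D\not\equiv0$ can be omitted from the last assertion. Take $m=0$, $\bar x=0$, $\bar y=0$.

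For $f=(x_1^3+x_2^3)/3$ and $F=(x_1x_2,x_1x_2)$, the multiplier is tame of index $1$, with $s=u_1+u_2$. The equations $\xi_1\xi_2=0$, $\xi_1^2+\theta\xi_2=0$, $\xi_2^2+\theta\xi_1=0$ force $\xi=0$. So (i) holds, and with it the square-root estimate. Condition (ii) fails for $e=(1,-1)$, $\xi=(1,0)$.

For $n=l=1$, $f=x^3/3$ and $F=0$, we have $D\equiv0$ and $R=(x^2,0)$. Again the estimate holds and (ii) fails.

## 3 Stability with Smaller Exponents

In this section we assume (1.2) and $\det D\not\equiv0$, and $\bar y$ is a tame, strictly complementary, critical multiplier of index $k$. The residual $R$ is now the gradient of $L(x,y)=f(\bar\sigma,x)+\langle y,g(x)\rangle$, and $\Omega$ is the gradient of the cubic form

$$C(w)=\tfrac16L_{xxx}(\bar x,\bar y)[\xi,\xi,\xi]+\tfrac12\langle\eta,g''[\xi,\xi]\rangle.$$

Fix $e$ with $s'(0)e=1$ and write $K_j=K_j(e)$. We use the nondegeneracy condition

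$$C(w)\ne0\quad\text{for every solution of (2.5) with }w\ne0,\ \ 1\le j\le k.\tag{3.1}$$

If $\dim\ker D_0=1$, it says just that $C$ does not vanish identically on this kernel. Taking $v=w$ in (2.5) gives

$$3C(w)+\theta b_j[w,w]=0.\tag{3.2}$$

Hence (3.1) implies that $\theta\ne0$ and $b_j[w,w]\ne0$ for all these solutions.

**Theorem 3.1** *Under the assumptions of this section, the following hold.*

*(a) If* (3.1) *is satisfied, then $\bar y$ admits the exponent $k/(3k-1)$ and no larger exponent.*

*(b) Condition* (3.1) *is satisfied after adding almost any cubic form in $x-\bar x$ to $f$. This addition changes neither $\mathcal M$ nor $D$.*

**Proof.** Complete $s$ to local coordinates $(s,\nu)$ on $Y$, and substitute $w=V(u)z$. Up to a constant, the Lagrangian becomes

$$\tilde L(z,s,\nu)=\frac12\sum_i\varepsilon_is^{k_i}z_i^2+E(z,s,\nu),\tag{3.3}$$

where $E$ is smooth and is $O(\|z\|^3)$ for all small $(s,\nu)$. With $c(z)=C(V(0)z)$, we have $\omega=\nabla c$ and

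$$\nabla_zE=\nabla c(z)+O\bigl((\|u\|+\|z\|)\|z\|^2\bigr),\qquad\nabla_{(s,\nu)}E=O(\|z\|^3).\tag{3.4}$$

The substitution is a local diffeomorphism. Therefore $\|\nabla\tilde L\|\asymp\|R\|$, and also $\|z\|\asymp\|w\|$.

*The estimate.* Suppose that $R=o(t^{3-1/k})$ along a sequence $(z,u)\to0$ with $t=\|z\|>0$. Then $R=o(t^2)$. The sufficiency argument in Theorem 2.1 gives a subsequence on which $z/t\to\zeta$ and $s^j/t\to\theta$, and (2.7), (2.9) hold with $1\le j\le k$. By (3.1), $c(\zeta)\ne0$ and $\theta\ne0$. In particular, $|s|\asymp t^{1/j}$.

From (3.3), (3.4) and (2.9),

$$\frac{s\,\partial_s\tilde L}{t^3}=\frac12\sum_ik_i\,\frac{\varepsilon_is^{k_i}z_i}{t^2}\,\frac{z_i}{t}+O(s)\ \to\ -\frac12\sum_ik_i\zeta_i\,\partial_ic(\zeta).$$

By (2.7), $\zeta_i\,\partial_ic(\zeta)=0$ unless $k_i=j$. Euler's identity shows that the limit is $-\frac{3j}2c(\zeta)\ne0$. Consequently,

$$|\partial_s\tilde L|\asymp t^{3-1/j}\ge t^{3-1/k},$$

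a contradiction. This proves (2.1) with $\gamma=k/(3k-1)$.

*Sharpness.* Split $\zeta=(\zeta',\zeta'')$ into its components with $k_i=k$ and with $k_i<k$. Set $\nu=0$ and

$$z_i=s^k\zeta_i\quad(k_i=k),\qquad z_i=s^{2k-k_i}\bigl(\zeta_i-\varepsilon_i\partial_ic(\zeta',0)\bigr)\quad(k_i<k).\tag{3.5}$$

Then $z=s^k((\zeta',0)+O(s))$. With $q$ from (2.10), put

$$\Theta(\zeta)=(\zeta'+q(\zeta'),\ \zeta''),\qquad b(\zeta')=\sum_{k_i=k}\varepsilon_i\zeta_i^2.$$

Evaluating the derivatives of (3.3) at the point (3.5), we obtain, uniformly for bounded $\zeta$,

$$\begin{gathered}\bigl(\varepsilon_is^{-2k}\partial_{z_i}\tilde L\bigr)_i=\Theta(\zeta)+O(s),\\ s^{1-3k}\partial_s\tilde L=\tfrac k2b(\zeta')+O(s),\qquad\nabla_\nu\tilde L=O(s^{3k}).\end{gathered}\tag{3.6}$$

By (3.1) and (3.2), $q$ has no nonzero zeros, and $b\ne0$ at every nonzero zero of $\Theta$. For small $\rho>0$, the latter zeros all lie in the two open sets

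$$\mathcal O_\pm=\{\zeta\mid\|\zeta'\|<1/\rho,\ \|\zeta''\|<1,\ \pm b(\zeta')>\rho\}.$$

By Lemma 2.2, $\Theta$ has nonzero degree on at least one of them. Call it $\mathcal O$.

For every small $s\ne0$, stability of the degree gives $\zeta\in\mathcal O$ with $\nabla_z\tilde L=0$. At this point $\|z\|\asymp|s|^k$, while $\nabla\tilde L=O(|s|^{3k-1})$ by (3.6). This excludes every larger exponent.

*Genericity.* Suppose that (3.1) fails at a unit vector $w\in K_j$. If $\theta b_j[w,\cdot]=0$, then $w$ is a critical point of $C$ on the unit sphere of $K_j$, with value zero. Otherwise (3.2) gives $b_j[w,w]=0$, and $w$ is a critical point with value zero on the manifold

$$\{v\in K_j\mid\|v\|=1,\ b_j[v,v]=0,\ b_j[v,\cdot]\ne0\}.$$

Let $a$ be the dimension of the relevant manifold. At a fixed point, these requirements impose $a+1$ independent linear conditions on $C|_{K_j}$, because the gradient of a cubic form at a nonzero point can be prescribed arbitrarily. The offending forms thus constitute a semialgebraic set of codimension at least one.

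Since $w\mapsto\xi$ is injective on $K_j$, restriction to $K_j$ maps the cubic forms in $\xi$ onto all cubic forms on $K_j$. Taking the union over $j\le k$ proves (b). ■

An upper estimate does not guarantee that perturbed solutions exist. In corank one they do exist, at exactly the rate just found. Let $e$ span $Y$, and for a direction $d$ in the parameter space put

$$\beta(d)=\Bigl\langle e,\ \frac{\partial(F,G_A)}{\partial\sigma}(\bar\sigma,\bar x)\,d\Bigr\rangle.$$

By [6, Proposition 3.1], no noncritical strictly complementary multiplier persists along a direction with $\beta(d)\ne0$.

**Theorem 3.2** *In addition to the assumptions of this section, let $r=1$, $k\ge2$, and let* (3.1) *hold. If $k$ is even, let $d$ be any direction with $\beta(d)\ne0$. If $k$ is odd, let $\beta(d)$ have a certain fixed sign, determined by the base problem and $e$.*

*Then for every arc $\sigma(t)=\bar\sigma+td+o(t)$ and all small $t>0$, system* (1.1) *with $\sigma=\sigma(t)$ has a solution satisfying*

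$$\|x(t)-\bar x\|\asymp t^{k/(3k-1)},\qquad\|y(t)-\bar y\|\asymp t^{1/(3k-1)}.$$

**Proof.** Use the coordinates of the preceding proof, with $u=se$. As $(t,z,s)\to0$, perturbing the Lagrangian adds $O(t)$ to $\nabla_z\tilde L$ and $t\beta(d)+o(t)$ to $\partial_s\tilde L$.

Substitute (3.5) with $s=\vartheta t^{1/(3k-1)}$, where $\vartheta$ ranges over a compact interval not containing $0$. Since $k\ge2$, we have $t/s^{2k}\to0$. By (3.6), the rescaled perturbed equations converge uniformly on bounded sets of $\zeta$ to

$$\Theta(\zeta)=0,\qquad\tfrac k2\vartheta^{3k-1}b(\zeta')+\beta(d)=0.\tag{3.7}$$

On the closure of $\mathcal O$, the function $b$ has a fixed sign and is bounded away from zero. Choose the sign of $\vartheta$ so that $\vartheta^{3k-1}b\,\beta(d)<0$. For even $k$ this is possible whenever $\beta(d)\ne0$. For odd $k$ it requires $\beta(d)$ to have the sign opposite to that of $b$.

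Take an interval $T$ of such $\vartheta$, with one endpoint sufficiently close to $0$ and the other sufficiently far from it. The last component of (3.7) then has fixed, opposite signs at the two endpoints, for all $\zeta$ in the closure of $\mathcal O$. Deforming this component linearly into an affine function of $\vartheta$ with the same endpoint signs shows that (3.7) has degree $\pm\deg(\Theta,\mathcal O)\ne0$ on $\mathcal O\times\operatorname{int}T$.

The perturbed equations therefore have a solution there for every small $t$. By strict complementarity, it solves (1.1). The limit points of $w/s^k$ are nonzero vectors in $\ker D_0$, on which $w\mapsto\xi$ is injective. Hence $\|x-\bar x\|\asymp|s|^k$ and $\|y-\bar y\|\asymp|s|$. ■

If $\dim\ker D_0=1$ and $k\ge2$, then (2.6) holds on the whole kernel. The 2-regularity condition [6, (3.90)] then fails in every kernel direction, so Theorem 3.2 covers multipliers outside the scope of [6, Theorem 3.4].

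**Example 3.1** Every index occurs. Let $n=k$, $l=1$, $m=0$, and

$$f=\frac{x_1^3}3+\frac12\sum_{i+j=k+2}x_ix_j,\qquad F=\frac12\sum_{i+j=k+1}x_ix_j-\sigma.$$

At $(\bar\sigma,\bar x,\bar\lambda)=0$ we have $\det D(u)=\pm u^k$, and $\ker D_0$ is the first coordinate axis. Thus the index is $k$, and (3.1) holds. One branch of solutions is

$$x_j=(-\lambda)^{k+j-1},\quad j=1,\dots,k,\qquad\sigma=\tfrac k2(-\lambda)^{3k-1}.$$

For $k=2$ the problem is to minimize $x_1^3/3+x_2^2/2$ subject to $x_1x_2=\sigma$. For $\sigma\ne0$, this branch consists of strict local minimizers with $x_1=|\sigma|^{2/5}$.

Condition (3.1) cannot be omitted. If $x_1^3$ is replaced by $x_1^4$, then points on the first axis with $\lambda=0$ exclude all exponents above $1/3$.

## 4 General Multipliers

We now drop tameness. When the kernel is one-dimensional, the exponent can still be identified: it is governed by the gradient inequality for $\det D$.

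**Proposition 4.1** *Assume* (1.2). *Let $\bar y$ be strictly complementary, let $\dim\ker D_0=1$, and suppose that $C$ does not vanish identically on $\ker D_0$. Put $\delta=\det D$ and let $0\le\alpha<1$. Then $\bar y$ admits the exponent $1/(2+\alpha)$ if and only if*

$$|\delta(u)|^\alpha=O(\|\nabla\delta(u)\|)\quad\text{for small }u\text{ with }\delta(u)\ne0.\tag{4.1}$$

**Proof.** Symmetric elimination and rescaling give an analytic invertible $V$ with $V^{\rm T}DV=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_{N-1},\pm\delta)$. Absorbing the sign into $\delta$, we have

$$\tilde L=\frac12\sum_{i<N}\varepsilon_iz_i^2+\frac12\delta(u)z_N^2+E(z,u),$$

with $E$ as in (3.4). Put $a=\nabla c(0,\dots,0,1)$. By assumption, $a_N\ne0$.

Suppose that (4.1) holds but $\nabla\tilde L=o(t^{2+\alpha})$ along a sequence $(z,u)\to0$, where $t=\|z\|>0$. The equations in $z$ give $z_i=O(t^2)$ for $i<N$, and then $|z_N|\asymp|\delta|\asymp t$. But

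$$\nabla_u\tilde L=\tfrac12z_N^2\nabla\delta+O(t^3),\tag{4.2}$$

which contradicts (4.1).

Conversely, for $\delta(u)\ne0$ substitute $z_N=\delta\zeta_N$ and $z_i=\delta^2\zeta_i$, $i<N$. As $u\to0$, the mapping $\delta^{-2}\nabla_z\tilde L$ converges uniformly on bounded sets to

$$\bigl((\varepsilon_i\zeta_i+a_i\zeta_N^2)_{i<N},\ \ \zeta_N+a_N\zeta_N^2\bigr).$$

The limit has a nondegenerate zero with $\zeta_N=-1/a_N$. Hence $\nabla_z\tilde L=0$ at a point with $\|z\|\asymp|\delta|$. The error bound and (4.2) give $|\delta|^{2+\alpha}=O(\delta^2\|\nabla\delta\|+|\delta|^3)$. Since $\alpha<1$, (4.1) follows. ■

For larger kernels, any exact test for the square-root estimate must also decide local minimality for polynomials of arbitrary degree.

**Theorem 4.1** *Let $p$ be a real polynomial in $h$ variables with $p(0)=0$. One can construct a problem with a cubic objective and $h+2$ homogeneous quadratic equality constraints with the following properties. The pair $(\bar x,\bar y)=(0,0)$ solves its KKT system, $\dim\ker D_0=3$, and $\det D\not\equiv0$. The multiplier $\bar y$ admits the exponent $1/2$ if and only if $0$ is a local minimizer of $p$.*

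**Proof.** For $v\in\mathbf R^3$ and $u=(u_0,\tau,\nu)\in\mathbf R\times\mathbf R\times\mathbf R^h$, put $\ell(u)=(\tau^2,\,0,\,2(p(\nu)+\tau^2))$ and

$$L_0(v,u)=u_0(v_1v_2-v_3^2)+\tfrac12\langle\ell(u),v\rangle^2+\tfrac13(v_1^3-v_2^3).$$

We first show that

$$\|v\|^2=O(\|\nabla L_0(v,u)\|)\tag{4.3}$$

holds near $0$ exactly when $p\ge0$ near $0$.

If $p(\nu)\ge0$, then $\ell(u)$ is a multiple of $(\vartheta,0,1)$ for some $\vartheta\in[0,1/2]$. The vector $X=(v_1,\,-v_2-2\vartheta v_3,\,-\vartheta v_1)$ is orthogonal to $\ell(u)$ and to the gradient of $v_1v_2-v_3^2$. Thus

$$\langle X,\nabla_vL_0\rangle=v_1^3+v_2^3+2\vartheta v_2^2v_3,\qquad\partial_{u_0}L_0=v_1v_2-v_3^2.$$

These two forms have no common zero $v\ne0$. Indeed, if the second vanishes, then $v_1v_2\ge0$, $(v_1,v_2)\ne0$, and

$$|2\vartheta v_2^2v_3|\le|v_1|^{1/2}|v_2|^{5/2}\le\tfrac16|v_1|^3+\tfrac56|v_2|^3<|v_1^3+v_2^3|.$$

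Homogeneity and compactness give (4.3), uniformly on the set where $p(\nu)\ge0$.

If instead $p(\nu)<0$ along a sequence $\nu\to0$, take $\tau^2=-p(\nu)$, $u_0=0$ and $v=(-\tau^4,0,0)$. Then $\nabla_vL_0=0$ and $\nabla_uL_0=O(\tau^2\|v\|^2)$, so (4.3) fails.

It remains to make the dependence on $u$ affine. We use a standard linearization by auxiliary variables; compare [4]. The part of $L_0$ that is quadratic in $v$ is a sum of monomials $a\,u_{i_1}\cdots u_{i_\kappa}v_\alpha v_\beta$ with $\kappa\ge1$. Replace each of them, using its own new variables $z_j,z_j'$, by

$$a\,z_\kappa v_\beta+\sum_{j=1}^{\kappa}z_j'(u_{i_j}z_{j-1}-z_j),\qquad z_0:=v_\alpha.$$

This expression has a nonsingular Hessian in the new variables for small $u$, and its critical value in them is the original monomial.

The resulting function $L$ is affine in $u$, so it is the Lagrangian of a problem of the stated form. Shifting the new variables by their critical point, which is linear in $v$, gives

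$$L=L_0(v,u)+\tfrac12\langle S(u)\tilde z,\tilde z\rangle$$

with $S(0)$ nonsingular. Hence $\|\nabla L\|\asymp\|\nabla L_0\|+\|\tilde z\|$, and the square-root estimate for $L$ is equivalent to (4.3). The same formula shows that $\dim\ker D_0=3$, and that $D(u_0,0,0)$ is nonsingular for small $u_0\ne0$. ■

**Example 4.1** Take Peano's polynomial $p=(\nu_2-\nu_1^2)(\nu_2-2\nu_1^2)$. It is nonnegative near $0$ on every line through $0$, but $0$ is not a local minimizer. In the problem just constructed, the square-root estimate therefore holds on each line $u=se$ but fails in a full neighborhood. By the necessity argument in Theorem 2.1, every solution of (2.5), (2.6) has $w=0$. So tameness cannot be omitted from the converse in that theorem.

Despite these phenomena, a single exponent serves all multipliers for generic data. The next theorem assumes no strict complementarity, no constraint qualification and no second-order condition.

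Its proof uses two published results.

* The gradient inequality of Łojasiewicz [11] implies that an analytic function $\varphi$ satisfies $|\varphi|=O(\|\nabla\varphi\|)$ near any of its zeros.
* By Yomdin's quantitative Sard theorem [13, Chapter 1], the values of a polynomial at those points of a ball of radius $\rho$ where its gradient has norm at most $\epsilon$ can be covered by $\kappa$ intervals of length $\epsilon\rho$. Here $\kappa$ depends only on the degree and the number of variables.

The argument is close in spirit to the Sard theorem for asymptotic critical values [9].

**Theorem 4.2** *Assume* (1.2) *and $\mathcal M\ne\emptyset$, and let $p\ge2$ be an integer. For almost every form $c$ of degree $p$, system* (1.1) *with objective $f+c(x-\bar x)$ has the following property. For each $B>0$, all its solutions with $(\sigma,x)$ sufficiently close to $(\bar\sigma,\bar x)$ and $\|(\lambda,\mu)\|\le B$ satisfy* (1.3) *with $\gamma=1/p$.*

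*For $p=3$, no exponent larger than $1/3$ makes this assertion true for all problems.*

**Proof.** Assume that $\bar x=0$ and $f(\bar\sigma,0)=0$. For $I\subset A$, define

$$L_c(x,y)=f(\bar\sigma,x)+c(x)+\langle y,(F,G_I)(\bar\sigma,x)\rangle.$$

We show that, for each $I$ and each positive integer $B$, almost every $c$ satisfies

$$\|x\|^p=O(\|\nabla L_c(x,y)\|)\quad\text{for small }x\text{ and }\|y\|\le B.\tag{4.4}$$

This is enough. For a solution of (1.1), take $I=\{i\mid\mu_i>0\}$ and $y=(\lambda,\mu_I)$. Then $\nabla L_c=O(\|\sigma-\bar\sigma\|)$, which gives the primal estimate. Hoffman's bound for the polyhedron $\mathcal M$ gives $\operatorname{dist}((\lambda,\mu),\mathcal M)=O(\|x\|+\|\sigma-\bar\sigma\|)$.

Replacing the data by their Taylor polynomials of degree $p+1$ changes $\nabla L_c$ by $O(\|x\|^{p+1})$. We may therefore assume that $L_c$ is a polynomial.

If (4.4) fails, then for some $i$ there is a sequence with

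$$x\to0,\qquad|x_i|=\max_j|x_j|>0,\qquad\|y\|\le B,\qquad\nabla L_c=o(\|x\|^p).\tag{4.5}$$

For fixed $i$, the set of forms $c$ admitting such a sequence is semialgebraic, hence measurable. By Fubini's theorem, it suffices to fix $c$ and prove that the set $T$ of those $\tau$ for which $c+\tau x_i^p$ admits such a sequence is null.

For $t\ne0$, consider

$$h_t(\xi,y)=-t^{-p}L_c(t\xi,y),\qquad\xi_i=1,$$

as a polynomial in $y$ and the remaining coordinates of $\xi$. Its degree is bounded independently of $t$. Fix a closed ball containing all points with $\max_j|\xi_j|\le1$ and $\|y\|\le B$. Let $T(t,\epsilon)$ be the set of $\tau$ such that

$$|\tau-h_t|\le\epsilon,\qquad\|\nabla h_t\|\le\epsilon$$

at some point of this ball. By Yomdin's theorem, $T(t,\epsilon)$ has measure at most $\kappa'\epsilon$, with $\kappa'$ independent of $t$ and $\epsilon$.

Let $\tau\in T$, and take a sequence (4.5) for $c+\tau x_i^p$, with $y$ convergent. The corresponding Lagrangian vanishes at the limit point. By the gradient inequality, its values along the sequence are also $o(\|x\|^p)$. Put $t=x_i$ and $\xi=x/t$. The identity

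$$\tau-h_t(\xi,y)=t^{-p}L_{c+\tau x_i^p}(t\xi,y)$$

shows that both $\tau-h_t$ and $\nabla h_t$ tend to zero along the sequence.

Thus, for each $\epsilon>0$, the set $\{t\mid\tau\in T(t,\epsilon)\}$ accumulates at $0$. Being semialgebraic, it contains an interval with endpoint $0$. It follows that

$$T\subset\liminf_{j\to\infty}T(1/j,\epsilon)\ \cup\ \liminf_{j\to\infty}T(-1/j,\epsilon).$$

By Fatou's lemma, $T$ has measure at most $2\kappa'\epsilon$. Since $\epsilon$ is arbitrary, $T$ is null.

For the last assertion, take Example 3.1 with canonical perturbations. By Theorem 3.1, after adding almost any cubic form, its best exponent is $k/(3k-1)$. These numbers decrease to $1/3$. ■

For $p=3$, the added form leaves the constraints, the multipliers and all Hessians of the Lagrangian at $\bar x$ unchanged. Thus, for almost all third derivatives of the objective, no degeneracy of these data can push the exponent below $1/3$.

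## References

[1] A.V. Arutyunov and A.F. Izmailov. Stability of possibly nonisolated solutions of constrained equations, with applications to complementarity and equilibrium problems. *Set-Valued Var. Anal.* 26 (2018), 327–352.

[2] H. Gfrerer and D. Klatte. Lipschitz and Hölder stability of optimization problems and generalized equations. *Math. Program.* 158 (2016), 35–75.

[3] I. Gohberg, P. Lancaster and L. Rodman. *Matrix Polynomials.* Academic Press, New York, 1982.

[4] J.W. Helton, S.A. McCullough and V. Vinnikov. Noncommutative convexity arises from linear matrix inequalities. *J. Funct. Anal.* 240 (2006), 105–191.

[5] A.F. Izmailov. On the analytical and numerical stability of critical Lagrange multipliers. *Comput. Math. Math. Phys.* 45 (2005), 930–946.

[6] A.F. Izmailov. Solution sensitivity for Karush–Kuhn–Tucker systems with nonunique Lagrange multipliers. *Optimization* 59 (2010), 747–775. Numbering refers to the preprint of January 10, 2008.

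[7] A.F. Izmailov, A.S. Kurennoy and M.V. Solodov. Critical solutions of nonlinear equations: stability issues. *Math. Program.* 168 (2018), 475–507.

[8] J.L. Kaplan and J.A. Yorke. Nonassociative, real algebras and quadratic differential equations. *Nonlinear Anal.* 3 (1979), 49–51.

[9] K. Kurdyka, P. Orro and S. Simon. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* 56 (2000), 67–92.

[10] G. Li, B.S. Mordukhovich, T.T.A. Nghia and T.S. Pham. Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates. *Math. Program.* 168 (2018), 313–346.

[11] S. Łojasiewicz. *Ensembles semi-analytiques.* IHES, Bures-sur-Yvette, 1965.

[12] P.J. Rabier. Generalized Jordan chains and two bifurcation theorems of Krasnoselskii. *Nonlinear Anal.* 13 (1989), 903–934.

[13] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834, Springer, Berlin, 2004.
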